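# A Short Proof of Linear Convergence for SMO with Second Order Working Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Chen, and Lin showed that sequential minimal optimization (SMO) with their second order working set selection converges linearly on positive definite, nondegenerate problems. This paper gives a short, self-contained proof with an explicit rate. The main step is a pigeonhole argument that bounds the violation of the optimality condition by the lengths of the last $2l+1$ steps, where $l$ is the number of variables. The same bound gives asymptotic convergence for indefinite kernels, and a global linear rate over blocks of iterations for all positive semi-definite kernels.

**Keywords:** support vector machines, sequential minimal optimization, working set selection, linear convergence

## 1. Introduction

A support vector machine (SVM) with labels $y_1,\ldots,y_l\in\{1,-1\}$ and symmetric kernel matrix $K$ is trained by solving

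$$
\begin{aligned}
\min_{\boldsymbol\alpha}\quad & f(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha-\textstyle\sum_t\alpha_t\\
\text{subject to}\quad & 0\le\alpha_t\le C,\ t=1,\ldots,l,\qquad \mathbf y^T\boldsymbol\alpha=0,
\end{aligned}\tag{1}
$$

where $C>0$ and $Q_{pq}=y_py_qK_{pq}$. We assume that both labels occur, since otherwise only $\mathbf 0$ is feasible.

As in Bottou and Lin (2007), we remove the signs by setting $z_t=y_t\alpha_t$. Keeping the name $f$, we obtain

$$
\min_{\mathbf z}\ f(\mathbf z)=\tfrac12\mathbf z^TK\mathbf z-\mathbf y^T\mathbf z
\quad\text{subject to}\quad L_t\le z_t\le U_t,\quad \textstyle\sum_tz_t=0,
$$

where $[L_t,U_t]$ is $[0,C]$ if $y_t=1$ and $[-C,0]$ otherwise. The matrices $K$ and $Q$ have the same eigenvalues. The negative gradient $\mathbf g(\mathbf z)\equiv\mathbf y-K\mathbf z$ has components $g_t=-y_t\nabla f(\boldsymbol\alpha)_t$. Define

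$$
I_{\rm up}(\mathbf z)\equiv\{t\mid z_t<U_t\},\qquad I_{\rm low}(\mathbf z)\equiv\{t\mid z_t>L_t\},
$$

$$
m(\mathbf z)\equiv\max_{t\in I_{\rm up}(\mathbf z)}g_t(\mathbf z),\qquad
M(\mathbf z)\equiv\min_{t\in I_{\rm low}(\mathbf z)}g_t(\mathbf z),\qquad
\Delta(\mathbf z)\equiv m(\mathbf z)-M(\mathbf z).
$$

The Karush-Kuhn-Tucker condition for a feasible $\mathbf z$ reads $\Delta(\mathbf z)\le0$, so $\Delta$ is called the maximal violation. We write $\mathbf g^k,m_k,M_k,\Delta_k$ for the values at an iterate $\mathbf z^k$, and $\mathbf u_t$ for the $t$th unit vector.

For $p\ne q$, let $a_{pq}\equiv K_{pp}+K_{qq}-2K_{pq}$. Fix $\tau>0$, and let $\bar a_{pq}$ be $a_{pq}$ if this number is positive and $\tau$ otherwise. Fan et al. (2005) proposed the following version of SMO (Platt, 1998), which is used in LIBSVM.

**Algorithm 1 (Fan et al., 2005, Algorithm 2 with WSS 3)**

Start from any feasible $\mathbf z^1$. For $k=1,2,\ldots$:

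1. If $\Delta_k\le0$, stop.
2. Take $i\in I_{\rm up}(\mathbf z^k)$ with $g_i^k=m_k$, and then
$$
j\in\arg\max_t\left\{\frac{(g_i^k-g_t^k)^2}{\bar a_{it}}\ \Big|\ t\in I_{\rm low}(\mathbf z^k),\ g_t^k<g_i^k\right\}.
$$
3. With $b_k\equiv g_i^k-g_j^k$, set
$$
s_k\equiv\min\{b_k/\bar a_{ij},\ U_i-z_i^k,\ z_j^k-L_j\}>0,\qquad
\mathbf z^{k+1}=\mathbf z^k+s_k(\mathbf u_i-\mathbf u_j).
$$

Step 3 is the solution of their two-variable sub-problem, which minimizes $-b_ks+\frac12\bar a_{ij}s^2$ over the feasible values of $s$. We call a step *full* if $s_k=b_k/\bar a_{ij}$, and *clipped* otherwise. A clipped step raises $z_i$ to $U_i$ or lowers $z_j$ to $L_j$.

The main theoretical result of Fan et al. (2005), their Theorem 6, concerns positive definite, nondegenerate problems. It says that every sufficiently late step reduces the error in $f$ by a fixed factor. The difficulty lies in the clipped steps, which can be very short even when the violation is large. We show that $2l+1$ consecutive steps cannot all be short relative to the final violation. The theorem then follows in a few lines.

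Section 2 reviews the known proofs and establishes this bound. Section 3 proves the theorem. Section 4 gives further consequences, and Section 5 compares the arguments.

## 2. Existing and New Analyses

We first describe how earlier work treats clipped steps, and then give the estimate used here.

### 2.1 Existing Proofs

Fan et al. (2005) obtain their theorem from the general theory of Chen et al. (2006), which builds on Lin (2001a,b). That proof has three stages:

1. A counting argument near a limit point shows that the point is stationary (Chen et al., 2006, Theorem 3).
2. An identification theorem shows that certain variables reach their optimal bounds in finitely many steps and stay there (their Theorems 4 and 6).
3. The rate is derived for the remaining variables (their Theorem 8).

López and Dorronsoro (2012) simplified the first stage by bounding the number of consecutive clipped steps. Torres-Barrán et al. (2020, Section 3.3), following López and Dorronsoro (2015), carry this approach through to a linear rate for a conjugate variant of SMO with first order selection. They still need the identification theorem. They then use a further compactness argument to bound the angle between the search direction and the error.

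Other results have different conclusions. List and Simon (2009) give iteration bounds for suitably implemented decomposition methods, including the LIBSVM selections. These bounds are $O(\log(1/\epsilon))$ for strictly convex problems and $O(1/\epsilon)$ in general. Ramesh et al. (2023) have a short proof of linear convergence when there are no bounds on the variables. With bounds, they analyze other selections, because of the clipped steps.

### 2.2 A Bound on the Maximal Violation

In this subsection $K$ is any symmetric matrix. Let $a_{\min}$ and $a_{\max}$ be the smallest and largest $\bar a_{pq}$, and put

$$
\sigma\equiv\sqrt{a_{\min}/a_{\max}},\qquad
H\equiv\max\Big\{a_{\max}/2,\ \max_{t,p,q}|K_{tp}-K_{tq}|\Big\}.
$$

We need two standard facts about a single step. Since $b_k\ge\bar a_{ij}s_k$ and $a_{ij}\le\bar a_{ij}$,

$$
f(\mathbf z^k)-f(\mathbf z^{k+1})=b_ks_k-\tfrac12a_{ij}s_k^2\ \ge\ \tfrac12\bar a_{ij}s_k^2. \tag{2}
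$$

Since an index attaining $M_k$ is a candidate for $j$,

$$
b_k^2/\bar a_{ij}\ge\Delta_k^2/a_{\max},\qquad\text{and hence}\qquad b_k\ge\sigma\Delta_k. \tag{3}
$$

The idea of counting visits to the bounds over a block of iterations is due to Lin (2001a) and Chen et al. (2006), who use it to rule out non-stationary limit points. We turn it into an inequality that holds throughout the run.

**Lemma 1 (Recent steps bound the violation)** *At every step $k>2l$,*

$$
\Delta_k\le\frac{4H}{\sigma}\,(s_{k-2l}+\cdots+s_k). \tag{4}
$$

**Proof** Step $n$ changes each component of $\mathbf g$ by at most $Hs_n$. The only index that can enter $I_{\rm up}$ at this step is $j$, and $g_j^n<m_n$. The only one that can enter $I_{\rm low}$ is $i$, and $g_i^n>M_n$. Thus

$$
m_{n+1}\le m_n+Hs_n,\qquad M_{n+1}\ge M_n-Hs_n. \tag{5}
$$

Let $S\equiv s_{k-2l}+\cdots+s_k$. We claim that $b_r\le2HS$ for some $r\in\{k-2l,\ldots,k\}$. If one of these steps $r$ is full, then $b_r\le a_{\max}s_r\le2HS$.

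Otherwise each of the $2l+1$ steps moves a variable onto a bound. There are only $2l$ bounds, so some $z_t$ arrives at the same bound twice, having left it in between. Its moves therefore include "up, down, up" or "down, up, down." In both cases $z_t$ is raised at some step $q$ of the block and lowered at a later step $r$ of the block. The selection rule gives $g_t^q=m_q$, so by (5),

$$
b_r=m_r-g_t^r=(m_r-m_q)+(g_t^q-g_t^r)\le2HS.
$$

This proves the claim. By (5), (3), and $\sigma\le1$,

$$
\Delta_k\le\Delta_r+2HS\le b_r/\sigma+2HS\le4HS/\sigma.\qquad\blacksquare
$$

Suppose that the algorithm does not stop. As $f$ is bounded on the feasible set, (2) gives $s_k\to0$. Lemma 1 then gives

$$
\Delta_k\to0. \tag{6}
$$

## 3. Linear Convergence

We next bound the error by the violation. This is a standard estimate of Polyak-Łojasiewicz type; compare Karimi et al. (2016) and Ramesh et al. (2023).

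**Lemma 2 (The violation bounds the error)** *Let $K$ have smallest eigenvalue $\lambda>0$, and let $\bar{\mathbf z}$ be optimal. At every step $k$,*

$$
f(\mathbf z^k)-f(\bar{\mathbf z})\le\frac{l}{8\lambda}\Delta_k^2 .
$$

**Proof** Put $\mathbf d=\bar{\mathbf z}-\mathbf z^k$. If $d_t>0$, then $t\in I_{\rm up}(\mathbf z^k)$ and $g_t^k\le m_k$. If $d_t<0$, then $t\in I_{\rm low}(\mathbf z^k)$ and $g_t^k\ge M_k$. Since $\sum_td_t=0$,

$$
(\mathbf g^k)^T\mathbf d=\sum_t\Big(g_t^k-\frac{m_k+M_k}{2}\Big)d_t\le\frac{\Delta_k}{2}\sum_t|d_t|. \tag{7}
$$

Therefore

$$
f(\mathbf z^k)-f(\bar{\mathbf z})=(\mathbf g^k)^T\mathbf d-\tfrac12\mathbf d^TK\mathbf d
\le\tfrac12\sum_t\big(\Delta_k|d_t|-\lambda d_t^2\big)\le\frac{l\Delta_k^2}{8\lambda}.\qquad\blacksquare
$$

We can now prove the theorem, which we state in the original variables.

**Theorem 3 (Linear convergence; Fan et al., 2005, Theorem 6)** *Suppose that*

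1. *$Q$ is positive definite, with smallest eigenvalue $\lambda$;*
2. *the unique solution $\bar{\boldsymbol\alpha}$ of (1) is nondegenerate: with $\bar z_t=y_t\bar\alpha_t$ and $\bar b\equiv m(\bar{\mathbf z})$,*
$$
\nabla f(\bar{\boldsymbol\alpha})_t+\bar by_t=0\iff0<\bar\alpha_t<C .
$$

*Then Algorithm 1 either stops at $\bar{\boldsymbol\alpha}$, or there is $\bar k$ such that for all $k\ge\bar k$,*

$$
f(\boldsymbol\alpha^{k+1})-f(\bar{\boldsymbol\alpha})\le c\,\big(f(\boldsymbol\alpha^k)-f(\bar{\boldsymbol\alpha})\big),\qquad c\equiv1-\frac{4\lambda}{l\,a_{\max}}<1 .
$$

**Proof** The algorithm can stop only at the optimum, so assume that it does not stop. By (6) and Lemma 2, $f(\mathbf z^k)\to f(\bar{\mathbf z})$. The feasible set is compact and the minimizer is unique, so $\mathbf z^k\to\bar{\mathbf z}$ and $\mathbf g^k\to\bar{\mathbf g}\equiv\mathbf g(\bar{\mathbf z})$. Nondegeneracy says that $\bar g_t=\bar b$ exactly when $L_t<\bar z_t<U_t$. Hence

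$$
\bar g_t=\bar b\quad\Longrightarrow\quad L_t<z_t^k<U_t\ \text{ for all large }k. \tag{8}
$$

By the definition of $\bar b$, some index $p$ has $\bar g_p=\bar b$. For large $k$, (8) puts $p$ in both $I_{\rm up}(\mathbf z^k)$ and $I_{\rm low}(\mathbf z^k)$, so $g_p^k\in[M_k,m_k]$. The values $g_i^k$ and $g_j^k$ of the selected pair lie in the same interval, whose length tends to zero by (6). Thus every index $t$ that is selected infinitely often has $\bar g_t=\bar g_p=\bar b$.

Eventually only such indices are selected, and by (8) their variables no longer touch the bounds. So all steps from some $\bar k$ on are full. For a full step, (2), (3), and Lemma 2 give

$$
f(\mathbf z^k)-f(\mathbf z^{k+1})\ge\frac{b_k^2}{2\bar a_{ij}}\ge\frac{\Delta_k^2}{2a_{\max}}\ge\frac{4\lambda}{l\,a_{\max}}\big(f(\mathbf z^k)-f(\bar{\mathbf z})\big).\qquad\blacksquare
$$

Fan et al. (2005) write $\bar b=m(\bar{\mathbf z})=M(\bar{\mathbf z})$, taking the second equality from their Theorem 5. We did not need it, but for an infinite run it follows from (6) and $\mathbf z^k\to\bar{\mathbf z}$ alone. Indeed, $\mathbf z^k$ and $\bar{\mathbf z}$ are distinct and have equal sums, so some pair $p,q$ satisfies $z_p^k<\bar z_p$ and $z_q^k>\bar z_q$ infinitely often. For these $k$ we have $g_p^k-g_q^k\le\Delta_k$. Hence $M(\bar{\mathbf z})\le\bar g_p\le\bar g_q\le m(\bar{\mathbf z})$, and optimality gives the reverse inequality.

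## 4. Extensions

The proof of Theorem 3 is complete. This section shows what the same estimates give under weaker assumptions.

### 4.1 Indefinite Kernel Matrices

**Theorem 4 (Asymptotic convergence; Fan et al., 2005, Theorem 4)** *Let $K$ be symmetric, and suppose that Algorithm 1 does not stop. Then all limit points of the iterates are stationary. If $K$ is positive definite, the iterates converge to the minimizer.*

**Proof** Let a subsequence converge to $\hat{\mathbf z}$, and take $p\in I_{\rm up}(\hat{\mathbf z})$ and $q\in I_{\rm low}(\hat{\mathbf z})$. Far enough along the subsequence, $p\in I_{\rm up}(\mathbf z^k)$ and $q\in I_{\rm low}(\mathbf z^k)$, so $g_p^k-g_q^k\le\Delta_k$. By (6), $g_p(\hat{\mathbf z})\le g_q(\hat{\mathbf z})$. Thus $\Delta(\hat{\mathbf z})\le0$. The second assertion was shown, without nondegeneracy, at the start of the proof of Theorem 3. ∎

By (6), the practical stopping test $\Delta_k\le\epsilon$ is also met in finitely many steps for every $\epsilon>0$.

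### 4.2 Degenerate and Semi-Definite Problems

If progress is measured over blocks of steps, convexity alone gives a linear rate from the first iteration. We combine Lemma 1 with the error bound method of Luo and Tseng (1993). Wang and Lin (2014) and Lee and Yun (2026) apply that method to other coordinate descent algorithms.

For singular $K$ we use the theorem of Hoffman (1952). It states that, for a fixed consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of its constraint violations.

**Theorem 5 (Global linear convergence)** *Let $K$ be positive semi-definite, and let $E_k$ be the difference between $f(\mathbf z^k)$ and the optimal value. There is $\Gamma>0$, independent of $\mathbf z^1$, such that*

$$
E_{k+2l+1}\le\frac{\Gamma}{1+\Gamma}\,E_k
$$

*whenever $k\ge1$ and $\mathbf z^{k+2l+1}$ is generated. If $K$ is positive definite with condition number $\kappa$, one can take $\Gamma=4l(2l+1)\kappa^3$.*

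**Proof** We first find $\eta$ such that $E_k\le\eta\Delta_k^2$ at every step. For positive definite $K$, Lemma 2 gives $\eta=l/(8\lambda)$. In general, fix an optimal $\bar{\mathbf z}$ and write

$$
f(\mathbf z)-f(\bar{\mathbf z})=\mathbf g(\bar{\mathbf z})^T(\bar{\mathbf z}-\mathbf z)+\tfrac12\|K^{1/2}(\mathbf z-\bar{\mathbf z})\|^2 .
$$

Both terms are nonnegative for feasible $\mathbf z$. So the optimal set is defined by the constraints together with the linear equations $\mathbf g(\bar{\mathbf z})^T(\bar{\mathbf z}-\mathbf z)=0$ and $K^{1/2}(\mathbf z-\bar{\mathbf z})=\mathbf 0$. At $\mathbf z^k$ their violations have norms at most $E_k$ and $\sqrt{2E_k}$, respectively.

Since $f$ is bounded on the feasible set, Hoffman's theorem gives an optimal $\mathbf w$ with $\|\mathbf w-\mathbf z^k\|_1\le h\sqrt{E_k}$, where $h$ depends only on the problem. Inequality (7) uses only feasibility, so it holds for $\mathbf d=\mathbf w-\mathbf z^k$. By convexity,

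$$
E_k\le(\mathbf g^k)^T\mathbf d\le\tfrac12h\Delta_k\sqrt{E_k},
$$

and we may take $\eta=h^2/4$.

Now Lemma 1, the Cauchy-Schwarz inequality, and (2) give

$$
E_{k+2l+1}\le E_{k+2l}\le\eta\Delta_{k+2l}^2
\le\frac{16\eta H^2(2l+1)}{\sigma^2}\sum_{n=k}^{k+2l}s_n^2
\le\Gamma\,(E_k-E_{k+2l+1})
$$

for any $\Gamma\ge32\eta(2l+1)H^2a_{\max}/a_{\min}^2$. Rearranging proves the first assertion. For positive definite $K$, substitute $\eta=l/(8\lambda)$, $a_{\min}\ge2\lambda$, $a_{\max}\le2\kappa\lambda$, and $H\le\sqrt2\,\kappa\lambda$. ∎

Thus, for positive definite $K$, the initial error is reduced by a factor $\epsilon\le1/2$ within $O(l^3\kappa^3\log(1/\epsilon))$ steps, clipped steps included.

### 4.3 Other Working Set Selections

We have used only that the selected pair has $i\in I_{\rm up}(\mathbf z^k)$, $j\in I_{\rm low}(\mathbf z^k)$, and $g_i^k=m_k$, and that it satisfies (3). All results therefore hold for the maximal violating pair of Keerthi et al. (2001).

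Chen et al. (2006) also allow any $i\in I_{\rm up}(\mathbf z^k)$ and $j\in I_{\rm low}(\mathbf z^k)$ with $b_k\ge\sigma\Delta_k$, where $\sigma\in(0,1]$ is now an arbitrary constant. This is WSS 4 of Fan et al. (2005). Inequalities (2) and (5) still hold, the latter because $M_n\le g_j^n<g_i^n\le m_n$. In place of the pigeonhole step we bound the length of a run of clipped steps, as López and Dorronsoro (2012) do. Our count resembles the count of swap steps in Lacoste-Julien and Jaggi (2015).

Modulo $C$, a clipped step replaces $(z_i,z_j)$ by $(0,z_i+z_j)$ or $(z_i+z_j,0)$. Each iterate in a run of clipped steps starting at $\mathbf w$ therefore satisfies

$$
z_t\equiv\sum_{p:\,\pi(p)=t}w_p\pmod C,\qquad t=1,\ldots,l,
$$

for some map $\pi$ from $\{1,\ldots,l\}$ to itself. A residue has at most two representatives in $[L_t,U_t]$, so there are at most $(2l)^l$ such points. By (2), none is visited twice.

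Every block of $(2l)^l$ steps thus contains a full step, and the proof of Lemma 1 applies with this block length. Consequently (6) and Theorem 4 hold for WSS 4, and so does Theorem 3, with $c=1-4\sigma^2\lambda/(l\,a_{\max})$.

## 5. Discussion and Conclusions

The simplification comes from proving first, and directly, that $\Delta_k\to0$ along the whole sequence. Each of the three stages in Section 2.1 then becomes short or unnecessary:

1. No argument by contradiction at a limit point is needed, because convergence follows from the same error bound that gives the rate.
2. No identification theorem is needed. The selected gradient values lie in a shrinking interval, and this rules out late clipping. We never have to show that the other variables have reached their bounds.
3. No reduced problem or angle estimate is needed, because Lemma 2 holds at every iterate.

The proof of Theorem 3 relies on no earlier convergence result, and its contraction factor is explicit. Like the original, it gives no bound on $\bar k$. Theorem 5 controls the iterations before $\bar k$, with constants that we have not tried to optimize.
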